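\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\RR}{\mathbb{R}}
\def\bft{\mathbf{t}}
\def\bfu{\mathbf{u}}
\def\bfx{\mathbf{x}}
\def\bfy{\mathbf{y}}
\def\bfz{\mathbf{z}}
\def\bfxi{{\boldsymbol \xi}}
\def\per{{\rm per}}
\def\sgn{{\rm sgn}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newenvironment{proof}{\begin{trivlist}\item[]{\emph{Proof.}}}
               {\hfill$\Box$\end{trivlist}}

\begin{document}

\title{A mean value formula for the determinant \\ of an exponential matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Floater's two-sided estimate for the
determinant of an exponential matrix. Both bounds come from one mean value
formula, which follows from a version of Rolle's theorem for
alternating functions.
\end{abstract}

\smallskip

\noindent {\em Math Subject Classification: } 15A15, 15A45, 26A24, 26D15.

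\section{Introduction}

Let $\bfx = (x_1,\ldots,x_n)$ and $\bfy = (y_1,\ldots,y_n)$ be real
vectors with $x_1 < \cdots < x_n$ and $y_1 < \cdots < y_n$, and form
the exponential matrix
$$ A := [e^{x_iy_j}]_{i,j=1,\ldots,n}. $$
It is classical that $\det(A) > 0$; see P\'olya and
Szeg\H{o}~\cite[Part Five, Problem 76]{Polya}.
Bos and de Marchi~\cite{Bos} estimated $\det(A)$ from both sides
by means of the Harish-Chandra-Itzykson-Zuber
formula~\cite{HarishChandra,Itzykson}, and their estimates were recently
sharpened by Floater~\cite[Theorem 2]{Floater:bounds}. With the notation
$$ V(\bfx) := \prod_{1 \le i < j \le n} (x_j-x_i), \qquad
   s(\bfx) := \sum_{i=1}^n x_i, \qquad
   c_n := \prod_{i=1}^n i!, $$
and with $\per$ standing for the permanent, his result reads
\begin{theorem}\label{thm:main}
$$ \frac{1}{c_{n-1}} e^{s(\bfx)s(\bfy)/n}
 \le \frac{\det(A)}{V(\bfx) V(\bfy)} \le
   \frac{1}{c_n} \per(A). $$
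\end{theorem}
Floater writes $\det(A)$ as an integral of determinants of order $n-1$
and carries out one induction for each bound.
The lower bound depends on a divided difference
identity~\cite{Floater:identity} and an error formula~\cite{Floater:error}.
The upper bound depends on averaging $n$ versions of the integral and
locating the maximum of a convex function among the vertices of a rectangle.

The purpose of this note is to give a simpler proof. We show that
the quotient in Theorem~\ref{thm:main} is \emph{equal} to $1/c_n$ times
a permanent, taken at an intermediate point. For $\bfz \in \RR^n$, let
$$ P(\bfz) := \per [e^{z_iy_j}]_{i,j=1,\ldots,n}, $$
and let $K(\bfx)$ be the convex hull of the $n!$ points obtained by
permuting the coordinates of $\bfx$.
\begin{theorem}\label{thm:mean}
There is a point $\bfxi \in K(\bfx)$ such that
$$ \frac{\det(A)}{V(\bfx) V(\bfy)} = \frac{P(\bfxi)}{c_n}. $$
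\end{theorem}
Theorem~\ref{thm:main} follows at once from the convexity of the
exponential function (Section~\ref{sec:bounds}).

When $n=2$, Theorem~\ref{thm:mean} amounts to the fact that for $a > 0$,
$\sinh(a)/a = \cosh(\xi)$ for some $\xi \in [-a,a]$. One proves this by
subtracting a linear function from $\sinh$ and applying Rolle's theorem.
We do the same for general~$n$. The linear function becomes a multiple
of $V$, and the derivative becomes the operator
$$ L_n := \prod_{1 \le i < j \le n} (D_j - D_i), \qquad
   D_i := \frac{\partial}{\partial z_i}, $$
which turns the determinant into a multiple of the permanent, and $V$ into
a constant. The only induction on $n$ is in the analogue of Rolle's
theorem (Lemma~\ref{lem:rolle}), and since it merely produces a zero, there
are no estimates or constants to carry through it.
The whole proof is in Sections~\ref{sec:interlacing}--\ref{sec:bounds}
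and relies on none of the works cited.

Several of its ingredients are borrowed.
The rectangle in Lemma~\ref{lem:rolle}, the distinction between its
vertices with and without a repeated coordinate, and the use of the convexity
and symmetry of the permanent are from~\cite{Floater:bounds};
see also~\cite{Floater:identity}.
Lemma~\ref{lem:interlacing} is known, see
Sawyer~\cite[Proposition 3.1]{Sawyer}. We prove it by Muirhead's
device of moving two coordinates at a time, and the inequality
$P(\bfxi) \le P(\bfx)$ is also Muirhead's~\cite[Theorem 45]{Hardy}.
The operator $L_n$ and the constant $L_nV$ occur in
Harish-Chandra~\cite{HarishChandra}.
Mean value formulas of a different form for a determinant divided by
$V(\bfx)$ go back to Schwarz and Stieltjes; see~\cite{Stieltjes}.

\section{Comparison with integral formulas}

Although it is not needed later, we point out that Theorem~\ref{thm:mean}
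can also be deduced from the Harish-Chandra-Itzykson-Zuber formula,
$$ \frac{c_{n-1}\det(A)}{V(\bfx)V(\bfy)}
   = \int_{U(n)} e^{\bfz(U) \cdot \bfy} \, dU, $$
in which $dU$ is the Haar probability measure on the unitary group and
$\bfz(U)$ is the diagonal of $U \, {\rm diag}(\bfx) \, U^*$.
The Birkhoff-von Neumann theorem gives $\bfz(U) \in K(\bfx)$,
the invariance of $dU$ under permutations of the rows
allows the integrand to be replaced by $P(\bfz(U))/n!$,
and the mean value theorem for integrals then supplies $\bfxi$.
Similarly, Lemma~\ref{lem:rolle} reflects the known fact that $L_n$ maps the
distribution of $\bfz(U)$ to a multiple of an alternating sum of
point masses; see Heckman~\cite{Heckman}.

In that argument the real work lies in establishing the integral formula.
One could use instead the integral over $K(\bfx)$ that is built
recursively in~\cite{Sawyer}, and McSwiggen and Sahi~\cite{McSwiggen} obtain
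many majorization inequalities from positive representations of this kind.
What we contribute is a proof in which no integral representation
of $\det(A)$ has to be derived, normalized or symmetrized.

\section{Interlacing points}\label{sec:interlacing}

Call a subset of $\RR^n$ \emph{symmetric} if it is invariant under
permutations of the coordinates.

\begin{lemma}\label{lem:interlacing}
Let $K \subset \RR^n$ be convex and symmetric, and let $\bfx \in K$ with
$x_1 < \cdots < x_n$. If $\bft \in \RR^n$ satisfies $s(\bft) = s(\bfx)$ and
$x_i \le t_i \le x_{i+1}$ for $i=1,\ldots,n-1$, then $\bft \in K$.
\end{lemma}

\begin{proof}
For $i=1,\ldots,n$, let
$$ \bfz^{(i)} := (t_1,\ldots,t_{i-1},r_i,x_{i+1},\ldots,x_n), $$
with $r_i$ chosen to make the coordinates sum to $s(\bfx)$.
Then $\bfz^{(1)} = \bfx$ and $\bfz^{(n)} = \bft$.
Let $i < n$. Since $t_j \ge x_j$ for $j < i$, we have $r_i \le x_i$, and so
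$r_i \le t_i \le x_{i+1}$.
Hence $\bfz^{(i+1)}$ lies on the segment from $\bfz^{(i)}$ to the point
obtained from $\bfz^{(i)}$ by exchanging its coordinates $r_i$ and $x_{i+1}$.
Thus $\bfz^{(i)} \in K$ implies $\bfz^{(i+1)} \in K$.
\end{proof}

\section{Rolle's theorem for alternating functions}

Call $f:\RR^n \to \RR$ \emph{alternating} if it changes sign whenever two of
its arguments are exchanged. Such a function is zero wherever two arguments
are equal. For $n=1$ the condition is empty and $L_1$ is the identity.

\begin{lemma}\label{lem:rolle}
Let $K$ and $\bfx$ be as in Lemma~\ref{lem:interlacing}.
If $f \in C^\infty(\RR^n)$ is alternating and $f(\bfx) = 0$,
then $L_n f$ has a zero in $K$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=1$ being trivial. For $n \ge 2$,
consider
$$ g(t_1,\ldots,t_{n-1}) := f(t_1,\ldots,t_{n-1},t_n), \qquad
   t_n := s(\bfx) - t_1 - \cdots - t_{n-1}, $$
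on the rectangle $R := [x_1,x_2] \times \cdots \times [x_{n-1},x_n]$.
At a vertex of $R$, each of $t_1,\ldots,t_{n-1}$ is one of
$x_1,\ldots,x_n$. If two of them are equal, then $g = 0$.
If not, then $t_n$ is the one remaining $x_j$, and $g = \pm f(\bfx) = 0$.
So $g$ vanishes at every vertex.

By the fundamental theorem of calculus, the integral over $R$ of
the mixed derivative $\partial^{n-1} g / \partial t_1 \cdots \partial t_{n-1}$
is a signed sum of the values of $g$ at the vertices, and is therefore zero.
Being continuous, this derivative must vanish at some interior point
$(t_1,\ldots,t_{n-1})$ of $R$. By the chain rule, $\partial/\partial t_i$
acts on $f$ as $D_i - D_n$, and so the function
$$ h := (D_n - D_1) \cdots (D_n - D_{n-1}) f $$
vanishes at the corresponding point $\bft = (t_1,\ldots,t_n)$.
Here $t_1 < \cdots < t_{n-1}$, and $\bft \in K$ by
Lemma~\ref{lem:interlacing}.

Now keep $t_n$ fixed. The function $\bfu \mapsto h(\bfu,t_n)$ is alternating on
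$\RR^{n-1}$, because the operator defining $h$ is symmetric in
$D_1,\ldots,D_{n-1}$. Its zero $(t_1,\ldots,t_{n-1})$ belongs to the
convex, symmetric set
$$ K' := \{ \bfu \in \RR^{n-1} : (\bfu,t_n) \in K \}. $$
The induction hypothesis gives $\bfu \in K'$ with
$(L_{n-1}h)(\bfu,t_n) = 0$. Since $L_{n-1} h = L_n f$, the point
$(\bfu,t_n)$ is the required zero.
\end{proof}

\section{The formula of Theorem~\ref{thm:mean}}

For $\sigma$ in the symmetric group $S_n$, let
$\phi_\sigma(\bfz) := \sum_{i=1}^n z_i y_{\sigma(i)}$, so that
$$ E(\bfz) := \det [e^{z_iy_j}]
   = \sum_{\sigma \in S_n} \sgn(\sigma) e^{\phi_\sigma(\bfz)}, \qquad
   P(\bfz) = \sum_{\sigma \in S_n} e^{\phi_\sigma(\bfz)}. $$
The operator $L_n$ multiplies $e^{\phi_\sigma}$ by
$V(y_{\sigma(1)},\ldots,y_{\sigma(n)}) = \sgn(\sigma) V(\bfy)$, and therefore
\begin{equation}\label{eq:LE}
 L_n E = V(\bfy) P.
\end{equation}
Next, expanding the Vandermonde determinant gives
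$$ L_n = \sum_{\tau \in S_n} \sgn(\tau) \prod_{i=1}^n D_i^{\tau(i)-1},
\qquad
V(\bfz) = \sum_{\sigma \in S_n} \sgn(\sigma) \prod_{i=1}^n z_i^{\sigma(i)-1}.
$$
A pair $\tau \ne \sigma$ contributes nothing to $L_nV$, because
$\tau(i) > \sigma(i)$ for some~$i$. Each of the $n!$ pairs
$\tau = \sigma$ contributes $0! \, 1! \cdots (n-1)!$. Hence
\begin{equation}\label{eq:LV}
 L_n V = c_n.
\end{equation}
The function
$$ f(\bfz) := E(\bfz) - \frac{\det(A)}{V(\bfx)} V(\bfz) $$
is smooth and alternating, and $f(\bfx) = 0$.
By Lemma~\ref{lem:rolle} with $K = K(\bfx)$, together with
(\ref{eq:LE}) and (\ref{eq:LV}), there is some $\bfxi \in K(\bfx)$ with
$$ 0 = (L_n f)(\bfxi) = V(\bfy) P(\bfxi) - c_n \frac{\det(A)}{V(\bfx)}. $$
This proves Theorem~\ref{thm:mean}.

\section{The bounds of Theorem~\ref{thm:main}}\label{sec:bounds}

The point $\bfxi$ is a convex combination of permutations of $\bfx$.
At each of these, the linear function $s$ has the value $s(\bfx)$, and
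$P$ has the value $\per(A)$. Since $P$ is a sum of exponentials of
linear functions, it is convex, and so
$$ s(\bfxi) = s(\bfx) \qquad \hbox{and} \qquad P(\bfxi) \le \per(A). $$
For each $i$, the average of $y_{\sigma(i)}$ over $\sigma \in S_n$ is
$s(\bfy)/n$. The average of $\phi_\sigma(\bfxi)$ is thus
$s(\bfx)s(\bfy)/n$, and the arithmetic-geometric mean inequality gives
$$ n! \, e^{s(\bfx)s(\bfy)/n} \le P(\bfxi) \le \per(A). $$
Dividing by $c_n = n! \, c_{n-1}$ and applying Theorem~\ref{thm:mean},
we obtain Theorem~\ref{thm:main}.

\end{document}
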